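# An alternative to the *m* out of *n* bootstrap when there is no limit law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$ out of $n$ bootstrap, its Bayesian analogue and subsampling are usually justified by the existence of a limit law. We show for i.i.d. data that a rate of convergence is enough, provided many subsample sizes are used together, including bounded ones. Any estimator with error $O_P(r_n)$, for a known $r_n\to0$, yields confidence balls of radius $O_P(r_n)$ with at least nominal pointwise asymptotic coverage. The rate need not be known if it is the true order of the error and its ratios lie between two negative powers. For polynomially decaying rates, a second, slightly randomized construction has exactly nominal coverage in logarithmic average over the sample size. For the mean we characterize the tail classes that admit valid intervals of the order of the standard error. We also show that any interval equivalent to Student's for bounded data must fail for some of these tails.

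*MSC:* primary 62G09, 62G15; secondary 62G20, 60F05

*Keywords:* Sub-sampling; Heavy tails; Feller condition; Unknown rate of convergence; Logarithmic average

## 1. Introduction

Efron's (1979) bootstrap fails for the mean of observations attracted to a non-normal stable law (Athreya, 1987). The standard repair is to draw only $m=o(n)$ observations, with replacement (Arcones and Giné, 1989; Bickel et al., 1997) or without (Politis and Romano, 1994; Romano and Wolf, 1999). Such schemes estimate the law $J_m$ of the statistic at sample size $m$. If $J_m$ and $J_n$ have a common limit, they also estimate $J_n$.

Ishwaran et al. (2009) replaced the resampling counts by Dirichlet weights with parameters proportional to $m/n$, and studied the resulting bootstrap for regularly varying tails. They sought a method that depends little on $m$. They also drew attention to the possibility of keeping $m$ bounded, in which case their bootstrap measure converges to a Dirichlet process. This raises the question of what a bounded $m$ can contribute to inference at sample size $n$. We show that it allows one to dispense with the limit law.

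Limit laws are often absent. Tails lying between two multiples of $x^{-\alpha}$ need not belong to a domain of attraction. The normalized bias of a kernel estimator of a Hölder density may oscillate indefinitely. For many other estimators only an $O_P$ bound is available. In such cases different choices of $m$ can give different answers, as del Barrio et al. (2013) showed for St. Petersburg games.

In this paper we combine subsample sizes instead of selecting one. The data are i.i.d. and coverage is pointwise in their distribution.

1. The largest subsample quantile over a range of $m$ with a *fixed* lower end gives valid confidence balls. Every $O_P(r_n)$ bound with known $r_n\to0$ thus yields a confidence ball of the same order (Theorem 3.1 and Corollary 3.1). The rate may be unknown if it is the true order of the error and satisfies two-sided polynomial bounds (Theorem 3.3).
2. For polynomially decaying rates, a recursion over $m$ gives exactly nominal coverage in logarithmic average over $n$. It recovers the classical critical value when there is a continuous limit law with a unique quantile (Theorem 3.2).
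3. For a non-degenerate $F$ with finite mean, valid intervals of the order of the standard error exist on the tail class of $F$ if and only if $F$ satisfies a first moment version of Feller's condition. One interval serves for all such $F$, and its order cannot be improved throughout any tail class (Theorems 4.1 and 4.2).
4. No interval that is equivalent to Student's for bounded data is valid for all these $F$, even after averaging over sample sizes within a bounded ratio (Theorem 5.1).

Several earlier works weaken other assumptions of subsampling. Bertail et al. (1999) estimate the rate and Bickel and Sakov (2008) select $m$, both assuming a limit law. Romano and Shaikh (2012) assume instead a direct comparison between $J_m$ and $J_n$. Andrews and Guggenberger (2009) maximize critical values over a known family of limits. Kuchibhotla et al. (2024) need a known or estimable bound on the median bias. None of these is assumed here.

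The idea of learning an unknown bound from the data is related to Dembo and Peres (1994). Our recursion is that of Robbins and Monro (1951), and its telescoping property is borrowed from online conformal prediction (Gibbs and Candès, 2021; Angelopoulos et al., 2024). In that setting the target is revealed after each step, whereas here it is never observed. Logarithmic averages have been used to estimate quantiles of a limit law; see Denker and Tabacu (2015).

## 2. Using many subsample sizes together

Let $X_1,X_2,\ldots$ be i.i.d. with law $P$, and let $\theta=\theta(P)$ lie in a separable metric space $(\Theta,d)$. For each $n$, let $\hat\theta_n$ be an estimator and $s_n\geqslant0$ a scale statistic, both measurable functions of $X_1,\ldots,X_n$. The scale may be a known rate, a standard error, or the statistic of Section 3.1. Put
$$R_n=d(\hat\theta_n,\theta)/s_n,\qquad B_n(c)=\{t\in\Theta:d(\hat\theta_n,t)\leqslant cs_n\},$$
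where a quotient with denominator zero is read as zero. Let $J_n$ be the distribution function of $R_n$ and $q_n(u)=\inf\{x:J_n(x)\geqslant u\}$. The nominal level is $1-\gamma\in(0,1)$.

For $m\leqslant n$, cut the sample into $\nu=\lfloor n/m\rfloor$ disjoint blocks of length $m$. Let $\hat\theta_{m,b}$ and $s_{m,b}$ be computed from block $b$, and define
$$\hat J_{m,n}(x)=\frac1\nu\sum_{b=1}^{\nu}I\{d(\hat\theta_{m,b},\hat\theta_n)/s_{m,b}\leqslant x\}.$$

The *envelope ball* is obtained as follows.

1. Fix $m_0\geqslant1$, $\varepsilon>0$ and integers $M_n\to\infty$ with $M_n\leqslant n/\log^2n$. The default is $M_n=\lfloor n/\log^2n\rfloor$.
2. For $m_0\leqslant m\leqslant M_n$, compute the $1-\gamma$ quantile $\hat q_{m,n}$ of $\hat J_{m,n}$. Let $\hat e_n$ be the largest of these.
3. Report $B_n(\hat e_n+\varepsilon)$.

The *calibrated ball* is obtained as follows.

1. Fix $1\geqslant\eta_m\downarrow0$ with $\eta_m(1+\log m)$ positive and non-decreasing. The default is $\eta_m=(1+\log m)^{-1/2}$. Put $w_m=\eta_m/m$ and $h_m=\eta_m^{1/2}$.
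2. Start from $\hat c_{1,n}=0$ and, for $m=1,\ldots,n-1$, set
$$\hat c_{m+1,n}=\hat c_{m,n}+w_m\Big(1-\gamma-\int_0^1\hat J_{m,n}(\hat c_{m,n}+h_mv)\,\mathrm dv\Big).$$
3. With $\hat c_n=\hat c_{n,n}$ and an independent uniform $(0,1)$ variable $V$, report $B_n(\hat c_n+h_nV)$.

Our assumptions involve positive constants $r_n$, which may depend on $P$:
$$\lim_{A\to\infty}\sup_mP\{d(\hat\theta_m,\theta)>Ar_m\}=0,\tag{2.1}$$
$$\lim_{\tau\downarrow0}\sup_mP(0<s_m\leqslant\tau r_m)=0,\qquad\lim_{n\to\infty}P(s_n=0)=0.\tag{2.2}$$
These say that $d(\hat\theta_n,\theta)=O_P(r_n)$ and $r_n=O_P(s_n)$. Since
$$P(R_m>A/\tau)\leqslant P\{d(\hat\theta_m,\theta)>Ar_m\}+P(0<s_m\leqslant\tau r_m),$$
they imply $\sup_mq_m(u)<\infty$ for $0<u<1$. We say that the rate decays polynomially if, for some $a,C>0$,
$$r_n/r_m\leqslant C(m/n)^a\qquad\text{for all }m\leqslant n.\tag{2.3}$$

## 3. Validity without a limit law

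Both procedures rest on the following comparison.

**Lemma 3.1.** *Assume (2.2). Given $\delta>0$, choose $\tau>0$ with $\sup_mP(0<s_m\leqslant\tau r_m)\leqslant\delta/2$, and put $\Delta_{m,n}=d(\hat\theta_n,\theta)/(\tau r_m)$. There are random variables $W_{m,n}\geqslant0$ such that, for all $x$,*
$$J_m(x-\Delta_{m,n})-\tfrac\delta2-W_{m,n}\leqslant\hat J_{m,n}(x)\leqslant J_m(x+\Delta_{m,n})+\tfrac\delta2+W_{m,n}.$$
*They satisfy $P(W_{m,n}>y)\leqslant3\exp(-\lfloor n/m\rfloor y^2/2)$ and $EW_{m,n}\leqslant6\sqrt{m/n}$.*

**Proof.** Let $\tilde J$ be $\hat J_{m,n}$ with $\theta$ in place of $\hat\theta_n$. It is the empirical distribution function of $\nu$ independent draws from $J_m$. Let $\Pi$ be the fraction of blocks with $0<s_{m,b}\leqslant\tau r_m$. On every other block, exchanging $\hat\theta_n$ and $\theta$ moves the quotient by at most $\Delta_{m,n}$. The comparison therefore holds with
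$$W_{m,n}=\sup_x|\tilde J(x)-J_m(x)|+(\Pi-\delta/2)_+.$$
The first term exceeds $y/2$ with probability at most $2\mathrm e^{-\nu y^2/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). The second does so with probability at most $\mathrm e^{-\nu y^2/2}$ by Hoeffding's inequality. Integrating and using $\nu\geqslant n/(2m)$ bounds the mean. □

**Theorem 3.1.** *Assume (2.1), (2.2) and*
$$r_n\big/\min_{m\leqslant M_n}r_m\to0,\tag{3.1}$$
*which is automatic under (2.3). Let $p_n$ be the probability that the envelope ball contains $\theta$. Then:*

(i) $\liminf_np_n\geqslant1-\gamma$.

(ii) *For $0<\delta<\min(\gamma,1-\gamma)$, with probability tending to one,*
$$\hat e_n\leqslant\sup_{m\geqslant m_0}q_m(1-\gamma+\delta)+\delta.$$
*In particular the radius is $O_P(s_n)$.*

(iii) *Suppose the limits in (2.1), (2.2) and (3.1) are uniform over a family $\mathscr P$. For each $\delta>0$ there are $n_0$ and $k$ such that, for every $P\in\mathscr P$, the sizes $n\geqslant n_0$ with $p_n<1-\gamma-2\delta$ lie in at most $k$ sets of the form $\{n\geqslant j:M_n<j\}$.*

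For the default $M_n$ and large $j$, each set in (iii) is contained in $[j,2j\log^2j]$. The number of these stretches is bounded over $\mathscr P$, although their positions depend on $P$.

**Proof.** Fix $0<\delta<\min(\gamma,1-\gamma)$. Let $\Omega_n$ be the event that $\Delta_{m,n}\leqslant\delta$ and $W_{m,n}\leqslant\delta/2$ for all $m\leqslant M_n$. By (2.1) and (3.1), $\max_{m\leqslant M_n}\Delta_{m,n}\to0$ in probability. The conditions on $W_{m,n}$ fail with probability at most $3n\exp(-\lfloor\log^2n\rfloor\delta^2/8)$. Hence $P(\Omega_n)\to1$. On $\Omega_n$, Lemma 3.1 gives
$$q_m(1-\gamma-\delta)-\delta\leqslant\hat q_{m,n}\leqslant q_m(1-\gamma+\delta)+\delta,\qquad m\leqslant M_n.\tag{3.2}$$
This proves (ii).

For the rest we may assume $\delta\leqslant\varepsilon/2$. Write $y_m=q_m(1-\gamma-\delta)\geqslant0$ and $Q=\sup_my_m<\infty$. Call an $n$ with $M_n\geqslant m_0$ *exceptional* if
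$$y_n>\max_{m_0\leqslant m\leqslant M_n}y_m+\varepsilon/2.$$
If $n$ is not exceptional, (3.2) gives $\hat e_n+\varepsilon\geqslant y_n$ on $\Omega_n$. Therefore
$$p_n\geqslant1-\gamma-\delta-P(\Omega_n^c)-P(s_n=0).\tag{3.3}$$

Let $n_1$ be the first exceptional size, and let $n_{i+1}$ be the first exceptional $n$ with $M_n\geqslant n_i$. Then $y_{n_1}>\varepsilon/2$ and $y_{n_{i+1}}>y_{n_i}+\varepsilon/2$, so this sequence has at most $2Q/\varepsilon$ terms. If $n$ is exceptional and $n_i$ is the last term not exceeding $n$, then $M_n<n_i$. Thus all exceptional sizes lie in the sets $\{n\geqslant n_i:M_n<n_i\}$.

These sets are finite, so (3.3) holds for all large $n$. Letting $\delta\downarrow0$ proves (i). Under the hypothesis of (iii), $Q$ is bounded over $\mathscr P$ and the last two terms of (3.3) vanish uniformly. This proves (iii). □

**Corollary 3.1.** *Let $r_n\to0$ be a known positive sequence. There is one sequence of balls which, for every $P$ with $d(\hat\theta_n,\theta)=O_P(r_n)$, has radius $O_P(r_n)$ and asymptotic coverage at least $1-\gamma$.*

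**Proof.** Take $s_n=r_n$. Let $M_n$ be the largest $k\leqslant n/\log^2n$ with $\min_{m\leqslant k}r_m\geqslant r_n^{1/2}$. Then $M_n\to\infty$, and (2.2) and (3.1) hold. □

The envelope ball is generally conservative. The calibrated ball has the nominal level on average.

**Theorem 3.2.** *Assume (2.1)–(2.3), and let $p_n$ be the probability that the calibrated ball contains $\theta$.*

(i) *If $1<L_N\leqslant N$ and $\eta_N\log L_N\to\infty$, then*
$$\sum_{N/L_N<n\leqslant N}\frac{p_n}{n}\Big/\sum_{N/L_N<n\leqslant N}\frac1n\ \longrightarrow\ 1-\gamma.$$
*In particular, the default step sizes give $(\log N)^{-1}\sum_{n\leqslant N}p_n/n\to1-\gamma$.*

(ii) *For $0<\delta<\min(\gamma,1-\gamma)$, with probability tending to one,*
$$\liminf_mq_m(1-\gamma-\delta)-\delta\leqslant\hat c_n\leqslant\limsup_mq_m(1-\gamma+\delta)+\delta.$$
*In particular the radius is $O_P(s_n)$.*

(iii) *If $J_n$ converges weakly to a continuous $J$, and $J(q)=1-\gamma$ has a unique solution $q$, then $\hat c_n\to q$ in probability and $p_n\to1-\gamma$.*

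The proof is in Appendix A. By (ii), the critical value stays asymptotically within the range of the true quantiles. The average in (i) therefore does not come from alternating between very large and very small balls.

Any prescribed $L_N\to\infty$ with $1<L_N\leqslant N$ can be accommodated. Put $\beta_k=\sup_{N\geqslant k}(1+\log L_N)^{-1/2}$ and take
$$\eta_m=(1+\log m)^{-1}\max_{k\leqslant m}\beta_k(1+\log k).$$

### 3.1. Studentization

We now remove the need for a known rate or a standard error. For $2\leqslant2^j\leqslant n$, put $k_j=\lfloor n/2^j\rfloor$. Let $D_j$ be the empirical $3/4$ quantile of the distances $d(\hat\theta_{k_j,b},\hat\theta_n)$, $b=1,\ldots,2^j$. Define $s_1=0$ and
$$s_n=\max_j2^{-j^2}D_j.\tag{3.4}$$

**Theorem 3.3.** *Suppose that $d(\hat\theta_n,\theta)=O_P(r_n)$, that $P\{d(\hat\theta_n,\theta)\geqslant r_n\}\geqslant1/2$ for all large $n$, and that*
$$C^{-1}(m/n)^{a'}\leqslant r_n/r_m\leqslant C(m/n)^a\qquad\text{for all }m\leqslant n,$$
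*for some $a,a',C>0$. Then (3.4) satisfies (2.2) and $s_n=O_P(r_n)$. Consequently Theorems 3.1(i), (ii) and 3.2 apply, and both balls have radius $O_P(r_n)$. They require no knowledge of $r_n$, $a$, $a'$ or $C$.*

**Proof.** Let $E_j$ be $D_j$ with $\theta$ in place of $\hat\theta_n$, so that $|D_j-E_j|\leqslant d(\hat\theta_n,\theta)$. Given $0<\delta<1/16$, choose $A$ with $\sup_mP\{d(\hat\theta_m,\theta)>Ar_m\}\leqslant\delta$.

For the lower bound, fix $j$ with $\exp(-2^j/8)\leqslant\delta$ and $C^{-1}2^{ja}\geqslant A+1$. Then $r_{k_j}\geqslant(A+1)r_n$. The event $E_j<r_{k_j}$ requires at least three quarters of the $2^j$ independent block errors to fall below $r_{k_j}$. For large $n$, Hoeffding's inequality bounds its probability by $\exp(-2^j/8)$. Hence
$$P(s_n<2^{-j^2}r_n)\leqslant2\delta$$
for all large $n$. For each of the finitely many remaining $m$, $P(0<s_m\leqslant\tau r_m)\to0$ as $\tau\downarrow0$. This gives (2.2).

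For the upper bound, $E_j>Ar_{k_j}$ requires more than a quarter of the block errors to exceed $Ar_{k_j}$. A union bound over subsets of blocks shows that this has probability at most $(16\delta)^{2^j/4}$. Also $r_{k_j}\leqslant C2^{(j+1)a'}r_n$. Thus
$$s_n\leqslant Ar_n\sup_{j\geqslant1}2^{-j^2}\big(C2^{(j+1)a'}+1\big)$$
outside an event of probability at most $\delta+\sum_{j\geqslant1}(16\delta)^{2^j/4}$. The supremum is finite, and this probability tends to zero with $\delta$. □

### 3.2. Example 1 (an endpoint)

Suppose $X_1\leqslant\theta$ and $cx^\beta\leqslant P(X_1\geqslant\theta-x)\leqslant Cx^\beta$ for small $x>0$, with $c,C,\beta>0$ unknown. The sample maximum need not have an extreme value limit. However,
$$P\big(\theta-\max_{i\leqslant n}X_i>x\big)=\{1-P(X_1\geqslant\theta-x)\}^n,$$
so Theorem 3.3 applies with $r_n$ a small multiple of $n^{-1/\beta}$. The same envelope interval is valid and has length $O_P(n^{-1/\beta})$ for every such law.

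### 3.3. Example 2 (a density at a point)

Let a density $f$ be Hölder continuous at $x_0$, with known exponent $\beta\in(0,1]$ and unknown constant. The box kernel estimator with bandwidth $n^{-1/(2\beta+1)}$ has error $O_P(n^{-\beta/(2\beta+1)})$. Its normalized bias oscillates if, for instance, $f(x)-f(x_0)=|x-x_0|^\beta\sin\log|x-x_0|$ near $x_0$. Corollary 3.1 and Theorem 3.2 give intervals of this order without undersmoothing or bias correction.

## 4. Tails that are not regularly varying

Let $F$ be a non-degenerate law on $\mathbb R$ with finite mean $\mu$, and write $Y_i=X_i-\mu$ and $Y=Y_1$. In this section
$$\hat\theta_n=\bar X,\qquad s_n=n^{-1}\Big\{\sum_{i=1}^n(X_i-\bar X)^2\Big\}^{1/2}.$$
Put $U(x)=E(Y^2;|Y|\leqslant x)$ and $T(x)=E(|Y|;|Y|>x)$. Let $\mathscr F$ be the class of those $F$ for which
$$\limsup_{x\to\infty}xT(x)/U(x)<\infty.\tag{4.1}$$
Feller's (1967) condition for stochastic compactness has $x^2P(|Y|>x)$ in the numerator instead.

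In the domain of attraction of a stable law of index $\alpha\in(1,2]$, the ratio in (4.1) tends to $(2-\alpha)/(\alpha-1)$. The class $\mathscr F$ also contains every law for which $P(|Y|>x)$ eventually lies between two positive multiples of $x^{-\alpha}$, $1<\alpha<2$, since then $T(x)$ and $U(x)$ are of orders $x^{1-\alpha}$ and $x^{2-\alpha}$. An example outside all domains of attraction is $P(X_1=2^{k/\alpha})=2^{-k}$, $k\geqslant1$.

Define
$$g(x)=E\min(Y^2/x^2,|Y|/x)=U(x)/x^2+T(x)/x.$$
This function decreases continuously and strictly from $\infty$ to $0$. Moreover $xg(x)$ is non-increasing and $x^2g(x)$ is non-decreasing. Let $K_n$ solve $ng(K_n)=1$, and put $r_n=K_n/n$. Then $K_n\to\infty$, and $r_n$ has the order of $E|\bar X-\mu|$ (Klass, 1980).

**Lemma 4.1.** *With $r_n$ computed from $F$, the following hold.*

(a) *Under $F$, $E|\bar X-\mu|\leqslant3r_n$. Under any $G$ with $\mathrm dG/\mathrm dF\leqslant2$, $s_n=O_P(r_n)$.*

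(b) *If $F\in\mathscr F$, then (2.1)–(2.3) hold.*

(c) *If $F\notin\mathscr F$, there is a subsequence along which $s_n/r_n\to0$ in probability under every $G$ with $\mathrm dG/\mathrm dF\leqslant2$.*

(d) *Condition (4.1) is unaffected by centring at a constant other than $\mu$, or by replacing $F$ with a law $G$ such that $1/2\leqslant\mathrm dG/\mathrm dF\leqslant2$.*

**Proof.** (a) We have $nU(K_n)\leqslant K_n^2$ and $nT(K_n)\leqslant K_n$. Splitting each $Y_i$ at $K_n$ and centring both parts gives
$$E\Big|\sum Y_i\Big|\leqslant\{nU(K_n)\}^{1/2}+2nT(K_n)\leqslant3K_n.$$
Since $ns_n\leqslant(\sum Y_i^2)^{1/2}$, the same splitting gives $E_G(ns_n)\leqslant\{2nU(K_n)\}^{1/2}+2nT(K_n)\leqslant4K_n$.

(b) Part (a) gives (2.1). By (4.1) there are $\kappa,x_0>0$ with $U(x)\geqslant\kappa x^2g(x)$ for $x\geqslant x_0$. The function $\psi(x)=xg(x)$ is locally absolutely continuous, and $\psi'(x)=-U(x)/x^2\leqslant-\kappa\psi(x)/x$ for almost all $x\geqslant x_0$. Also $r_n=\psi(K_n)$, and $K_n^2/n$ is non-decreasing. Hence
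$$r_n/r_m\leqslant(K_m/K_n)^\kappa\leqslant(m/n)^{\kappa/2}$$
when $m\leqslant n$ and $K_m\geqslant x_0$. Enlarging the constant covers the remaining $m$ and proves (2.3).

For (2.2), fix $\tau\in(0,1)$ and let $x=\tau K_n\geqslant x_0$. The sum $\sum\min(Y_i^2/x^2,1)$ has mean at least $\kappa ng(x)\geqslant\kappa/\tau$, and its variance is at most its mean. By Chebyshev's inequality,
$$P\Big(\sum Y_i^2<\kappa\tau K_n^2/2\Big)\leqslant4\tau/\kappa.$$
Since $n^2s_n^2=\sum Y_i^2-O_P(K_n^2/n)$, we obtain $r_n=O_P(s_n)$.

(c) Choose $x_k\to\infty$ with $\delta_k=U(x_k)/\{x_k^2g(x_k)\}\to0$. Put
$$\tau_k=\max\{\delta_k,g(x_k)\}^{1/2},\qquad n_k=\lceil\tau_k/g(x_k)\rceil.$$
Then $\tau_k\to0$, $n_k\to\infty$, and eventually $\tau_k\leqslant n_kg(x_k)\leqslant2\tau_k$. As $n_kg(\tau_kx_k)\geqslant n_kg(x_k)/\tau_k\geqslant1$, we have $K_{n_k}\geqslant\tau_kx_k$.

Under $G$, some $|Y_i|$ with $i\leqslant n_k$ exceeds $x_k$ with probability at most $4\tau_k$. The sum of squares of those not exceeding $x_k$ has mean at most
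$$2n_kU(x_k)\leqslant4\tau_k^3x_k^2\leqslant4\tau_kK_{n_k}^2.$$
This proves (c).

(d) Let $z,z'$ be two centres and $\Delta=|z-z'|$. For $x\geqslant2\Delta$,
$$E_G(|X_1-z'|;|X_1-z'|>x)\leqslant4E_F(|X_1-z|;|X_1-z|>x-\Delta),$$
$$E_G\{(X_1-z')^2;|X_1-z'|\leqslant x\}\geqslant\tfrac12E_F\{(X_1-z')^2;|X_1-z|\leqslant x-\Delta\}.$$
The ratio of the last expectation to $E_F\{(X_1-z)^2;|X_1-z|\leqslant x-\Delta\}$ has a positive limit, which is $1$ if the variance is infinite. So the condition for $(F,z)$ implies that for $(G,z')$. The converse follows by symmetry. □

A procedure can always be tailored to a single $F$, so a converse must concern a class of laws. Let $\mathscr B$ be the set of continuous $f$ that vanish at $\pm\infty$ and satisfy $\|f\|_\infty<1/3$. The *tail class* of $F$ is
$$\mathscr N(F)=\{G_f:f\in\mathscr B\},\qquad\mathrm dG_f=\frac{(1+f)\,\mathrm dF}{\int(1+f)\,\mathrm dF}.$$
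Its members have tails asymptotically proportional to those of $F$, and $1/2\leqslant\mathrm dG_f/\mathrm dF\leqslant2$.

From now on, intervals $I_n$ have measurable endpoints and may be randomized, and $|I_n|$ denotes their length. The next proof uses a category argument in the manner of Putter and van Zwet (1996) and Pfanzagl (1998). A similar perturbation of the density appears in Dang et al. (2023).

**Theorem 4.1.** *Let $F$ be any non-degenerate law with finite mean. Suppose that $\liminf_nP_G\{\mu(G)\in I_n\}>0$ for every $G\in\mathscr N(F)$. Then there are $G\in\mathscr N(F)$ and $c>0$ such that*
$$P_G(|I_n|\geqslant cr_n)\geqslant c\qquad\text{for all large }n.$$

**Proof.** We may take $I_n$ closed. Write $P_f$ and $\mu_f$ for the probability and the mean under $G_f$. In the supremum norm, $f\mapsto\mu_f$ is continuous, and $f\mapsto G_f^n$ is continuous in total variation. By Fatou's lemma, $f\mapsto P_f(\mu_f\in I_n)$ is upper semicontinuous. The sets
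$$\mathscr A_k=\{f\in\mathscr B:P_f(\mu_f\in I_n)\geqslant1/k\text{ for all }n\geqslant k\}$$
are therefore closed in $\mathscr B$, and they cover it. By Baire's theorem some $\mathscr A_k$ contains a closed ball, with centre $f_0$ and radius $\rho>0$. Decrease $\rho$ so that $(\mathrm e^{5\rho^2}-1)^{1/2}\leqslant1/(2k)$.

Let $\phi(x)$ be $(x-\mu)/K_n$ clipped to $[-1,1]$. Then
$$\int(x-\mu)\phi\,\mathrm dF=r_n,\qquad\Big|\int\phi\,\mathrm dF\Big|\leqslant\frac{T(K_n)}{K_n}\leqslant\frac1n,\qquad\int\phi^2\,\mathrm dF\leqslant\frac1n.$$
Multiply $\phi$ by a continuous cutoff with compact support and values in $[0,1]$. If the cutoff is wide enough, the product $\phi_n$ satisfies
$$\int(x-\mu)\phi_n\,\mathrm dF\geqslant\tfrac34r_n,\qquad\Big|\int\phi_n\,\mathrm dF\Big|\leqslant\frac2n,\qquad\int\phi_n^2\,\mathrm dF\leqslant\frac1n.$$

For $0\leqslant t\leqslant\rho$, put $f_t=f_0+t\phi_n\in\mathscr A_k$ and $Z_t=\int(1+f_t)\,\mathrm dF\in[2/3,4/3]$. Then
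$$\mu_{f_t}-\mu_{f_0}=\frac t{Z_t}\int(x-\mu_{f_0})\phi_n\,\mathrm dF.$$
Since $nr_n\to\infty$, the integral is at least $r_n/2$ for large $n$. Thus $\mu_{f_t}$ takes every value in $[\mu_{f_0},\mu_{f_0}+\lambda]$, where $\lambda=\rho r_n/3$.

The chi-square divergence of $G_{f_t}$ from $G_{f_0}$ is at most
$$\frac{Z_0t^2}{Z_t^2}\int\frac{\phi_n^2}{1+f_0}\,\mathrm dF\leqslant\frac{5t^2}n.$$
Their $n$-fold products are therefore within $(\mathrm e^{5\rho^2}-1)^{1/2}\leqslant1/(2k)$ in total variation. Consequently $P_{f_0}(z\in I_n)\geqslant1/(2k)$ for every $z\in[\mu_{f_0},\mu_{f_0}+\lambda]$. Integrating over $z$ gives $E_{f_0}\min(|I_n|/\lambda,1)\geqslant1/(2k)$, and hence
$$P_{f_0}\{|I_n|\geqslant\lambda/(4k)\}\geqslant1/(4k).\qquad\square$$

**Theorem 4.2.** *For a non-degenerate $F$ with finite mean, the following are equivalent.*

(i) $F\in\mathscr F$.

(ii) *Under every $G\in\mathscr N(F)$, the envelope interval has asymptotic coverage at least $1-\gamma$ and length $O_P(s_n)$.*

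(iii) *Some sequence of intervals has, under every $G\in\mathscr N(F)$, coverage with positive lower limit and length $O_P(s_n)$.*

*When these hold, Theorem 3.2 also applies under every $G\in\mathscr N(F)$.*

**Proof.** If (i) holds, then $\mathscr N(F)\subset\mathscr F$ by Lemma 4.1(d). Lemma 4.1(b), applied to each $G$, verifies the hypotheses of Theorems 3.1 and 3.2. This gives (ii) and the last assertion. Clearly (ii) implies (iii).

If (iii) holds and $F\notin\mathscr F$, Lemma 4.1(c) makes the length $o_P(r_n)$ along a subsequence under every $G\in\mathscr N(F)$. This contradicts Theorem 4.1. □

For $F\in\mathscr F$, the envelope interval has length $O_P(r_n)$ throughout $\mathscr N(F)$, by Lemma 4.1(a). Theorem 4.1 shows that no valid interval is of smaller order throughout that class, even if $F$ is known. In particular, the faster rates available under second order tail conditions (Peng, 2001) cannot be attained by intervals valid on a whole stable domain of attraction.

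## 5. Some further notes and remarks

The envelope interval keeps $m_0$ fixed, so it need not agree with Student's interval even for bounded data. The calibrated interval does agree with it, but on $\mathscr F$ its guarantee involves windows with $L_N\to\infty$. The next theorem shows that one of these concessions is unavoidable. It iterates the device of Bahadur and Savage (1956) while remaining inside $\mathscr F$.

**Theorem 5.1.** *Suppose there is $A>0$ such that*
$$P_G\{|I_n|\leqslant A\sigma(G)n^{-1/2}\}\to1\tag{5.1}$$
*for every non-degenerate finitely supported $G$, where $\sigma(G)$ is its standard deviation. Fix $L\geqslant1$, and let $\pi_N$ be any probability weights on the integers in $[N/L,N]$. For every $\delta\in(0,1)$ there is $F\in\mathscr F$, with finite absolute moments of all positive orders below two, such that*
$$\liminf_{N\to\infty}\sum_n\pi_N(n)P_F\{\mu(F)\in I_n\}\leqslant4\delta.$$

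**Proof.** Put $k=\lceil1/\delta\rceil$ and $D=4k^2A^2L/\delta$. Let $G_0$ give mass $1/2$ to each of $0$ and $x_0=1$, and set $N_0=4$. We obtain $G_j$ from $G_{j-1}$ by moving a mass $\omega_j$ from $0$ to a point $x_j$. Write $\mu_j$ and $v_j$ for the first and second moments of $G_j$.

Given $G_{j-1}$ and an integer $N_j$, put
$$\omega_j=\delta/N_j,\qquad\lambda_j=2A(Lv_{j-1}/N_j)^{1/2}.$$
Choose $N_j\geqslant2N_{j-1}$ so large that:

- $P_{G_{j-1}}(|I_n|>\lambda_j/2)\leqslant\delta$ for all $n\in[N_j/L,N_j]$, which is possible by (5.1);
- $k\lambda_j\leqslant\lambda_{j-1}/8$, if $j\geqslant2$;
- $\lambda_j/\omega_j>\max\{x_{j-1},(1+D)^{j^2}\}$.

An interval of length at most $\lambda_j/2$ meets at most one of the sets
$$S_{j,i}=[\mu_{j-1}+i\lambda_j,\ \mu_{j-1}+(i+\tfrac14)\lambda_j],\qquad i=1,\ldots,k.$$
Hence some index $i_j$ satisfies
$$\sum_n\pi_{N_j}(n)P_{G_{j-1}}(I_n\cap S_{j,i_j}\neq\emptyset)\leqslant1/k+\delta\leqslant2\delta.\tag{5.2}$$
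Set $x_j=i_j\lambda_j/\omega_j$. The total mass moved is less than $1/2$, so the construction continues indefinitely and $G_j$ converges to a law $F$.

Step $j$ increases the mean by $i_j\lambda_j$, and all later steps together add at most $\lambda_j/7$. Thus $\mu(F)\in S_{j,i_j}$ for every $j$. For $n\leqslant N_j$, the total variation distance between $F^n$ and $G_{j-1}^n$ is at most $N_j\sum_{l\geqslant j}\omega_l\leqslant2\delta$. With (5.2), this bounds the average coverage at $N_j$ by $4\delta$.

Finally, $\omega_jx_j^2\leqslant Dv_{j-1}$. For $x_{j-1}\leqslant x<x_j$ we have $E_F(X_1^2;X_1\leqslant x)=v_{j-1}$ and
$$xE_F(X_1;X_1>x)\leqslant2\omega_jx_j^2\leqslant2Dv_{j-1}.$$
So $F\in\mathscr F$ by Lemma 4.1(d). Since $v_j\leqslant(1+D)^j$, for $0<p<2$ we also have
$$\sum_j\omega_jx_j^p\leqslant\sum_j(1+D)^{j-(2-p)j^2}<\infty.\qquad\square$$

### 5.1. Remarks

1. With $L=1$, Theorem 5.1 concerns ordinary coverage. Its hypothesis holds for every interval that is first order equivalent to Student's for bounded data. It therefore applies to any consistent version of the $m$ out of $n$ bootstrap, Bayesian or otherwise, however $m$ is selected. A method valid on all of $\mathscr F$ must violate (5.1). The envelope does so by retaining its bounded subsample sizes.

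2. Under (2.1)–(2.3) and with the default $M_n$, one may replace $m_0$ by $\lceil\log n\rceil$. The counting argument of Theorem 3.1 still applies to the exceptional sizes between $\lceil\log N\rceil$ and $N$. Hence, for each $\delta>0$, the sizes $n\leqslant N$ with coverage below $1-\gamma-2\delta$ have $\sum1/n=O(\log\log N)$, out of a total of order $\log N$. By (3.2) this version satisfies (5.1), so the number of such sizes cannot always be finite.

3. Coverage is not uniform in $P$ at a given $n$. Uniform coverage with these lengths is impossible on $\mathscr F$ (Bahadur and Savage, 1956) and in Example 2 (Low, 1997). Theorem 3.1(iii) is the only uniformity claimed. The averages in Theorem 3.2 are taken on a logarithmic scale, and we make no claim about accuracy in small samples.

## Appendix A. Proof of Theorem 3.2

Define
$$H_m(c)=\int_0^1J_m(c+h_mv)\,\mathrm dv=P(R_m\leqslant c+h_mV),$$
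and define $\hat H_{m,n}$ from $\hat J_{m,n}$ in the same way. The function $H_m$ is non-decreasing with Lipschitz constant $1/h_m$. Since $w_m/h_m\leqslant1$, for each $u\in(0,1)$ the map
$$c\mapsto c+w_m\{u-H_m(c)\}\tag{A.1}$$
is non-decreasing with Lipschitz constant $1$. Let $c_m(u)$ be the deterministic sequence obtained by applying these maps in turn, starting from $c_1(u)=0$.

*Step 1: the deterministic recursion.* We have $H_m(c)=0$ for $c\leqslant-1$, and $H_m(c)\geqslant u$ for $c\geqslant\sup_lq_l(u)$. Each step has size at most one, so
$$-2\leqslant c_m(u)\leqslant\sup_lq_l(u)+1.$$
As $1/\eta_n$ is non-decreasing, summation by parts gives, for any $N'\leqslant N$,
$$\Big|\sum_{n=N'}^N\frac{u-H_n(c_n(u))}n\Big|=\Big|\sum_{n=N'}^N\frac{c_{n+1}(u)-c_n(u)}{\eta_n}\Big|\leqslant\frac{2\sup_m|c_m(u)|}{\eta_N}.\tag{A.2}$$

*Step 2: comparison with the empirical recursion.* Fix $0<\delta<\min(\gamma,1-\gamma)$. Put $c_m^\pm=c_m(1-\gamma\pm\delta)$ and
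$$\xi_{m,n}=\Big(\sup_c|\hat H_{m,n}(c)-H_m(c)|-\delta\Big)_+\leqslant1.$$
Then
$$\hat c_{m+1,n}\leqslant\hat c_{m,n}+w_m\{1-\gamma+\delta-H_m(\hat c_{m,n})\}+w_m\xi_{m,n}.$$
The two properties of (A.1) give
$$(\hat c_{m+1,n}-c_{m+1}^+)_+\leqslant(\hat c_{m,n}-c_m^+)_++w_m\xi_{m,n}.$$
The comparison with $c_m^-$ is symmetric. Hence
$$c_n^--\zeta_n\leqslant\hat c_n\leqslant c_n^++\zeta_n,\qquad\zeta_n=\sum_{m<n}w_m\xi_{m,n}.\tag{A.3}$$

*Step 3: $\zeta_n=o_P(h_n)$.* The conditions on the step sizes give $\eta_n\geqslant\eta_1/(1+\log n)$, and $\eta_m\leqslant2\eta_n$ for $\sqrt n\leqslant m\leqslant n$. Put $\Lambda_n=\exp(\eta_n^{-1/4})$, so that $\Lambda_n\leqslant\sqrt n$ for large $n$. By Lemma 3.1,
$$\sup_c|\hat H_{m,n}(c)-H_m(c)|\leqslant\Delta_{m,n}/h_m+\delta/2+W_{m,n}.$$
By (2.1) and (2.3),
$$\max_{m\leqslant n/\Lambda_n}\frac{\Delta_{m,n}}{h_m}\leqslant\frac{d(\hat\theta_n,\theta)}{r_n}\cdot\frac{C\Lambda_n^{-a}}{\tau\eta_n^{1/2}}\ \xrightarrow{\mathrm P}\ 0.$$
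So, with probability tending to one, $\xi_{m,n}\leqslant W_{m,n}$ for all $m\leqslant n/\Lambda_n$. On that event,
$$\zeta_n\leqslant\sum_{m\leqslant n}w_mW_{m,n}+\sum_{n/\Lambda_n<m<n}w_m.$$
The first sum has mean at most
$$6n^{-1/2}\sum_{m\leqslant n}\eta_mm^{-1/2}\leqslant12n^{-1/4}+24\eta_n.$$
The second is at most $2\eta_n(1+\log\Lambda_n)=O(\eta_n^{3/4})$. Both bounds are $o(\eta_n^{1/2})=o(h_n)$.

*Step 4: coverage.* On $\{s_n>0\}$, the ball contains $\theta$ exactly when $R_n\leqslant\hat c_n+h_nV$. By (A.3) and Step 3,
$$p_n\leqslant H_n(c_n^++\delta h_n)+o(1)\leqslant H_n(c_n^+)+\delta+o(1).$$
Likewise $p_n\geqslant H_n(c_n^-)-\delta-o(1)$.

The weights $1/n$ on $(N/L_N,N]$ sum to at least $\log(L_N/2)$, which tends to infinity. The $o(1)$ terms therefore average to zero. By (A.2) and $\eta_N\log L_N\to\infty$, the averages of $H_n(c_n^\pm)$ tend to $1-\gamma\pm\delta$. Thus every limit point of the average of $p_n$ is within $2\delta$ of $1-\gamma$. This proves (i).

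*Step 5: the critical value.* Put $b=\limsup_mq_m(1-\gamma+\delta)+\delta/2$. For large $m$ and $c\geqslant b$, we have $H_m(c)\geqslant1-\gamma+\delta$. Thus $c_m(1-\gamma+\delta/2)$ falls by at least $w_m\delta/2$ whenever it is at least $b$. Since $\sum w_m=\infty$ and $w_m\to0$, its upper limit is at most $b$.

Similarly, put $b'=\liminf_mq_m(1-\gamma-\delta)-\delta/2$. Since $h_m\to0$, we have $H_m(c)\leqslant1-\gamma-\delta$ for large $m$ and $c\leqslant b'$. Hence the lower limit of $c_m(1-\gamma-\delta/2)$ is at least $b'$. Applying (A.3) and Step 3 with $\delta/2$ in place of $\delta$ proves (ii).

Under the hypotheses of (iii), both bounds in (ii) tend to $q$ as $\delta\downarrow0$. So $\hat c_n+h_nV\to q$ in probability, and $p_n\to J(q)=1-\gamma$ by Slutsky's theorem. □

## References

Andrews, D.W.K., Guggenberger, P., 2009. Hybrid and size-corrected subsampling methods. Econometrica 77, 721–762.

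Angelopoulos, A.N., Barber, R.F., Bates, S., 2024. Online conformal prediction with decaying step sizes. In: Proceedings of the 41st International Conference on Machine Learning.

Arcones, M.A., Giné, E., 1989. The bootstrap of the mean with arbitrary bootstrap sample size. Ann. Inst. Henri Poincaré 25, 457–481.

Athreya, K.B., 1987. Bootstrap of the mean in the infinite variance case. Ann. Statist. 15, 724–731.

Bahadur, R.R., Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist. 27, 1115–1122.

Bertail, P., Politis, D.N., Romano, J.P., 1999. On subsampling estimators with unknown rate of convergence. J. Amer. Statist. Assoc. 94, 569–579.

Bickel, P.J., Götze, F., van Zwet, W.R., 1997. Resampling fewer than *n* observations: gains, losses, and remedies for losses. Statist. Sinica 7, 1–31.

Bickel, P.J., Sakov, A., 2008. On the choice of *m* in the *m* out of *n* bootstrap and confidence bounds for extrema. Statist. Sinica 18, 967–985.

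Dang, T., Lee, J.C.H., Song, M., Valiant, P., 2023. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. In: Advances in Neural Information Processing Systems 36.

del Barrio, E., Janssen, A., Pauly, M., 2013. The *m(n)* out of *k(n)* bootstrap for partial sums of St. Petersburg type games. Electron. Commun. Probab. 18.

Dembo, A., Peres, Y., 1994. A topological criterion for hypothesis testing. Ann. Statist. 22, 106–117.

Denker, M., Tabacu, L., 2015. Logarithmic quantile estimation for rank statistics. J. Stat. Theory Pract. 9, 146–170.

Efron, B., 1979. Bootstrap methods: another look at the jackknife. Ann. Statist. 7, 1–26.

Feller, W., 1967. On regular variation and local limit theorems. In: Proceedings of the Fifth Berkeley Symposium, vol. II, part 1, pp. 373–388.

Gibbs, I., Candès, E., 2021. Adaptive conformal inference under distribution shift. In: Advances in Neural Information Processing Systems 34.

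Ishwaran, H., James, L.F., Zarepour, M., 2009. An alternative to the *m* out of *n* bootstrap. J. Statist. Plann. Inference 139, 788–801.

Klass, M.J., 1980. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. Ann. Probab. 8, 350–367.

Kuchibhotla, A.K., Balakrishnan, S., Wasserman, L., 2024. The HulC: confidence regions from convex hulls. J. Roy. Statist. Soc. Ser. B 86, 586–622.

Low, M.G., 1997. On nonparametric confidence intervals. Ann. Statist. 25, 2547–2554.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. 18, 1269–1283.

Peng, L., 2001. Estimating the mean of a heavy tailed distribution. Statist. Probab. Lett. 52, 255–264.

Pfanzagl, J., 1998. The nonexistence of confidence sets for discontinuous functionals. J. Statist. Plann. Inference 75, 9–20.

Politis, D.N., Romano, J.P., 1994. Large sample confidence regions based on subsamples under minimal assumptions. Ann. Statist. 22, 2031–2050.

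Putter, H., van Zwet, W.R., 1996. Resampling: consistency of substitution estimators. Ann. Statist. 24, 2297–2318.

Robbins, H., Monro, S., 1951. A stochastic approximation method. Ann. Math. Statist. 22, 400–407.

Romano, J.P., Shaikh, A.M., 2012. On the uniform asymptotic validity of subsampling and the bootstrap. Ann. Statist. 40, 2798–2822.

Romano, J.P., Wolf, M., 1999. Subsampling inference for the mean in the heavy-tailed case. Metrika 50, 55–69.
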